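# Noise Makes Pareto Optimization Polynomial for Subset Selection with a Linear Cost Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The evolutionary algorithms POMC and EPOL maximize a monotone submodular function under a linear cost constraint, with approximation guarantees of $1/2$ and $0.6174$. Their known running time bounds contain the population size, which can be exponential. In this paper, we show that the worst-case running time depends on whether the objective is evaluated exactly, and that exact evaluation is the bad case. With exact values, both algorithms can need $2^{\Omega(n)}$ iterations to reach any constant ratio on $n$ items. With slightly noisy values, the same algorithms reach $1/2-\epsilon$ and $0.6174-\epsilon$ in expected polynomial time on every instance. For uniform noise of polynomially small width $w$, the worst-case running times are $\Theta(n^2\,\mathrm{OPT}/w)$ and $\Theta(n^3\,\mathrm{OPT}/w)$, so in this range more noise makes them faster. The main tool is a bound of order $\sqrt T$ on the population after $T$ noisy evaluations, which holds for any adaptive search on any bi-objective problem.

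## 1. Introduction

Given a ground set $V$ of $n$ items, a monotone submodular function $f$, item costs $c(v)$ and a budget $B$, subset selection asks for

$$\arg\max_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)=\sum_{v\in X}c(v)\le B. \tag{1}$$

Budgeted maximum coverage and influence maximization are special cases. We write $\mathrm{OPT}$ for the optimal value and $K_B$ for the largest size of a feasible set.

Greedy algorithms for Eq. (1) are well developed. Sviridenko (2004) obtained the optimal ratio $1-1/e$ by enumerating three items. Greedy$^+$ achieves $1/2$ without enumeration (Yaroslavtsev et al., 2020). Enumerating one item gives $0.6174$ (Feldman et al., 2023), and two give $1-1/e$ (Kulik et al., 2021; Feldman et al., 2023). Recently, Jiang et al. (2026) reached $1-1/e$ with $O(n^2)$ exact evaluations.

Evolutionary algorithms (EAs) often find better solutions in experiments. POMC (Qian et al., 2017a) keeps all non-dominated trade-offs between value and cost, and repeatedly mutates a random one. Liu & Qian (2025) proved that it achieves $1/2$ in $O(nBP_{max}/\delta)$ expected iterations, where $P_{max}$ bounds the population size and $\delta$ is the least item cost. They also introduced EPOL, which starts one run of POMC from each item and achieves $0.6174$.

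Neither $P_{max}$ nor $B/\delta$ need be polynomial. This concern has led to other EAs, such as EAMC (Bian et al., 2020), FPOMC (Bian et al., 2021) and EVO-SMC (Zhu et al., 2024), whose guarantees are at most $1/2$. Sliding-window selection removes $P_{max}$ for integer costs (Neumann & Witt, 2023). A population can also be limited by discretizing the objectives (Laumanns et al., 2002; Horoba & Neumann, 2008). All these remedies change the algorithm.

In applications such as the influence maximization experiments of Liu & Qian (2025), costs are real numbers and $f$ is only estimated. Analyses of multi-objective EAs have asked how much of such noise can be tolerated (Qian et al., 2017b; Dinot et al., 2023; Dang et al., 2023), although noise is known to help a single-objective EA on particular rugged functions (Sudholt, 2021). We ask a different question: *what does noise do to $P_{max}$, and hence to the running time?* Our contributions, summarized in Table 1, are as follows.

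- We prove that noise of bounded density keeps the population at order $\sqrt T$ after $T$ iterations, however the solutions are chosen (Lemma 3.2).
- We deduce polynomial running times for unmodified POMC and EPOL under noise, free of both $P_{max}$ and $B/\delta$ (Theorem 3.1). To our knowledge, these are their first polynomial bounds for arbitrary real costs and values.
- We prove that both algorithms can need exponential time without noise (Theorem 4.1), and that our bounds for small uniform noise are tight up to constant factors (Theorem 4.2).

*Table 1.* Worst-case running times of EAs for Eq. (1). In the last three rows, $\epsilon$ is a constant, $X^*$ is an optimal solution, and the noise is uniform with width $\mathrm{OPT}/\mathrm{poly}(n)\le w\le\epsilon\,\mathrm{OPT}/(12|X^*|)$.

| Algorithm | Values | Guarantee | Running time |
|---|---|---|---|
| EAMC, FPOMC | exact | $(1/2)(1-1/e)$ | $O(n^2K_B)$ |
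| EVO-SMC | exact | $1/2$ | $O(n^2K_B)$ |
| POMC (Liu & Qian, 2025) | exact | $1/2$ | $O(nBP_{max}/\delta)$ |
| EPOL (Liu & Qian, 2025) | exact | $0.6174$ | $O(n^2BP_{max}/\delta)$ |
| POMC, EPOL (this paper) | exact | any constant | $2^{\Omega(n)}$ |
| POMC (this paper) | noisy | $1/2-\epsilon$ | $\Theta(n^2\,\mathrm{OPT}/w)$ |
| EPOL (this paper) | noisy | $0.6174-\epsilon$ | $\Theta(n^3\,\mathrm{OPT}/w)$ |
| EPOL with pairs (this paper) | noisy | $1-1/e-\epsilon$ | $O(n^4\,\mathrm{OPT}/w)$ |

## 2. Preliminaries

We write $v$ for $\{v\}$ and $f(v\mid X)=f(X\cup v)-f(X)$. Monotonicity and submodularity mean that $f(v\mid X)\ge f(v\mid Y)\ge0$ whenever $X\subseteq Y$. We assume $f(\emptyset)=0$, positive costs, $\mathrm{OPT}>0$ and $n\ge4$. Fix an optimal solution $X^*$ and let $k=|X^*|\le K_B$.

### 2.1. Previous Algorithms

A solution $X$ is stored together with the value $F(X)$ returned when it was evaluated. It *weakly dominates* $Y$ if $F(X)\ge F(Y)$ and $c(X)\le c(Y)$, and *dominates* $Y$ if one of these inequalities is also strict. Two solutions are *incomparable* if neither weakly dominates the other.

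**Algorithm 1** A run from a feasible seed $S\subseteq V$

1. Evaluate $S$ and set $P=\{S\}$.
2. Repeat the following iteration:
   - Choose $X\in P$ uniformly at random.
   - Form $X'$ from $X$ by flipping each item of $V\setminus S$ independently with probability $1/(n-|S|)$.
   - If $X'$ is feasible, evaluate it. If it is also not dominated by a member of $P$, remove the members it weakly dominates and insert it.
3. Return the member of $P$ with the largest stored value.

POMC is the run from $S=\emptyset$. EPOL performs one run from every feasible singleton and returns the result with the largest stored value. Its original description subtracts $f(S)$ from all values, which affects no comparison. *EPOL with pairs* uses all feasible seeds of size at most two. The runs receive equal numbers of iterations.

The members of $P$ are pairwise incomparable, so their costs are distinct. Once a feasible solution has been evaluated, $P$ always contains a solution weakly dominating it. In particular, the seed is always present.

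Let $P_t$ be the population after $t$ iterations, and define the number of *generations* by

$$G(T)=\sum_{t=0}^{T-1}\frac1{|P_t|}.$$

On average, each member is selected once per generation.

### 2.2. Noise Model

**Definition 2.1.** An evaluation of $X$ returns $F(X)=f(X)-\xi$, with an error $\xi\in[0,w]$. Condition on the entire history, including the choice of $X$. The noise is

- *$\phi$-smooth* if $\xi$ always has a conditional density bounded by $\phi$;
- *$(\gamma,q)$-accurate* if $\xi\le\gamma$ always has conditional probability at least $q$.

Adding a constant to all returned values does not affect the algorithms, so centered errors in $[-w/2,w/2]$ are covered too. The error distribution may depend on $X$ and on the past. *Uniform noise* means independent errors uniform on $[0,w]$. An offspring equal to its parent is evaluated like any other.

Since $F\le f$ and the largest stored value never decreases, once some stored value reaches $U$, every later output has true value at least $U$.

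## 3. Polynomial Running Time under Noise

In this section, we prove the main upper bound. Fix $\epsilon\in(0,1/2)$, and let

$$\gamma=\frac{\epsilon\cdot\mathrm{OPT}}{12k},\qquad R=\mathrm{OPT}+w,\qquad \Gamma=\frac{4en}{q\epsilon}.$$

**Theorem 3.1.** *For the problem in Eq. (1), suppose that the noise is $\phi$-smooth and $(\gamma,q)$-accurate. With at most*

$$1+200\,\phi R\,\Gamma^2=O\!\left(\frac{\phi R\,n^2}{q^2\epsilon^2}\right)$$

*expected iterations per run, POMC achieves the ratio $1/2-\epsilon$, EPOL achieves $0.6174-\epsilon$, and EPOL with pairs achieves $1-1/e-\epsilon$.*

The proof combines two facts. After $T$ iterations the population has size $O(\sqrt{\phi RT})$, so $\Omega(\sqrt{T/(\phi R)})$ generations have passed. On the other hand, $\Gamma$ expected generations suffice, whatever the population size.

Lemma 3.2 gives the first fact. Pairwise incomparable solutions have values that increase with their costs, so they form an increasing subsequence. For independent uniform points, a square-root bound is classical (Hammersley, 1972). Here each cost is chosen after all earlier values have been seen. This adaptivity also separates our setting from the smoothed analysis of Pareto fronts (Beier et al., 2007), where the set of solutions is fixed in advance.

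**Lemma 3.2.** *Let any adaptive procedure generate $T$ solutions under $\phi$-smooth noise, and let $L_T$ be the largest number of pairwise incomparable feasible solutions among them. Then*

$$\Pr\big[L_T\ge10\sqrt{\phi RT}\big]\le2^{-10\sqrt{\phi RT}}.$$

Lemma 3.3 gives the second fact. Its function $h$ comes from the analysis of Greedy$^+$ by Feldman et al. (2023), which Liu & Qian (2025) adapted to POMC. Their proof waits for one specific item at a time. We add up the progress offered by all optimal items, an idea used for cardinality constraints by Crawford (2021). We also measure progress in value instead of cost, which removes $B/\delta$.

**Lemma 3.3.** *Scale the values so that $\mathrm{OPT}=1$. Let $S\subseteq X^*$, and let $o$ be a costliest item of $X^*\setminus S$, or $o=\emptyset$ if $S=X^*$. Put $b=f(S)$ and $a=f(o\mid S)$. Suppose that $s\in[1/3,1/2]$ satisfies*

$$I:=\int_b^{1-s}\frac{dx}{h(x)}\le1,\qquad\text{where } h(x)=\max\{1-a-x,\ s\}. \tag{2}$$

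*In the run from $S$, let $\tau$ be the first time that a stored value is at least $U=1-s-\epsilon$. Under $(\gamma,q)$-accurate noise, for any history up to a time $t<\tau$,*

$$\mathbb E[G(\tau)-G(t)\mid\text{history}]\le\Gamma.$$

To prove Lemma 3.2, we fix a set of evaluations and weight it by the gaps between its values. The weight is chosen so that one bound on its expected change holds for every gap the procedure might aim at.

**Proof of Lemma 3.2.** The stored values of feasible solutions lie in $[-w,\mathrm{OPT}]$. Shift them to $[0,R]$. Let

$$m=\lceil10\sqrt{\phi RT}\rceil,\qquad \eta=R/m,\qquad \psi(x)=(1+x/\eta)^{-2}.$$

For $0\le x\le\ell$,

$$\frac{\psi(x)\psi(\ell-x)}{\psi(\ell)}
=\left(\frac{\eta(\eta+\ell)}{(\eta+x)(\eta+\ell-x)}\right)^2
\le\left(\frac\eta{\eta+x}+\frac\eta{\eta+\ell-x}\right)^2
\le2\psi(x)+2\psi(\ell-x).$$

As $\int_0^\infty\psi(x)\,dx=\eta$, it follows that

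$$\int_0^\ell\frac{\psi(x)\psi(\ell-x)}{\psi(\ell)}\,dx\le4\eta\qquad\text{for every }\ell\ge0. \tag{3}$$

Fix indices $t_1<\dots<t_m\le T$. Let $E_i$ be the event that the solutions with indices $t_1,\dots,t_i$ are feasible and pairwise incomparable. On $E_i$, their values cut $[0,R]$ into $i+1$ gaps, and we let $M_i$ be the product of $\psi(\ell)$ over the gap lengths $\ell$. Outside $E_i$, let $M_i=0$. Note that $M_0=\psi(R)\le1/4$.

Suppose that $E_i$ holds, and condition on the history just before solution $t_{i+1}$ is evaluated. Its cost is now known. For $E_{i+1}$ to hold, its value must fall in the one gap determined by the rank of this cost among the previous $i$ costs. The value has density at most $\phi$, so Eq. (3) gives $\mathbb E[M_{i+1}]\le4\phi\eta\,\mathbb E[M_i]$. Hence $\mathbb E[M_m]\le(4\phi\eta)^m/4$.

On $E_m$, the gap lengths sum to $R=m\eta$. By the AM–GM inequality, the product of the $m+1$ numbers $1+\ell/\eta$ is at most $2^{m+1}$, so $M_m\ge4^{-(m+1)}$. Markov's inequality yields $\Pr[E_m]\le(16\phi R/m)^m$. A union bound over the indices gives

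$$\Pr[L_T\ge m]\le\left(\frac{eT}m\right)^m\left(\frac{16\phi R}m\right)^m\le\left(\frac{16e}{100}\right)^m\le2^{-m}.\qquad\square$$

This proof uses neither submodularity nor linearity. It applies to any two objectives, one of which has smooth noise and a range of length $R$.

**Proof of Lemma 3.3.** Let $D=B-c(S)-c(o)\ge0$. For $u\ge b$, define the non-decreasing function

$$C(u)=c(S)+\frac D{1-\epsilon}\int_b^u\frac{dx}{h(x)}.$$

We track the quantity

$$J=\max\big(\{b\}\cup\{F(X)\mid X\in P,\ F(X)\ge b,\ c(X)\le C(F(X))\}\big)\le1.$$

The conditions on $X$ are preserved under weak domination, so $J$ never decreases. Let $\Phi=1+b-J$ before time $\tau$, and $\Phi=0$ from then on. Then $\Phi$ is non-increasing and lies in $[0,1]$.

Consider a time before $\tau$, and write $u=J$. Either $u=b$ or $b<u<U$, and in both cases $\Phi\ge\max\{s,1-u\}$. There is a solution $X\in P$ with

$$f(X)\ge u,\qquad c(X)\le C(u)\le B-c(o). \tag{4}$$

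Indeed, if $u=b$, take $X=S$. Otherwise take a solution attaining $J$. Since $h\le1$ on $[U,1-s]$, Eq. (2) gives $\int_b^u dx/h(x)\le1-\epsilon$, which is the last inequality in Eq. (4). In particular, $X\cup v$ is feasible for every $v\in X^*$.

Let $n'=n-|S|\ge2$. Each single-item flip has the same probability $p\ge1/(en)$, and no item is flipped with probability $(n'-1)p$. Thus, for any set of at most $n'-1$ items, we can assign to its items $v$ disjoint mutation events of probability $p$ that produce $X\cup v$. Items already in $X$ use parts of the no-flip event. Say that $v$ *succeeds* if $X$ is selected, the event of $v$ occurs, and the error is at most $\gamma$. This has probability at least $q/(en|P|)$.

**Case 1:** $f(X\cup o)\ge1-s$. If $o$ succeeds (through the no-flip event when $o=\emptyset$), the new value is at least $1-s-\gamma\ge U$. Then $\Phi$ drops by at least $s\ge\epsilon/4$.

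**Case 2:** $f(X\cup o)<1-s$. Then $A=X^*\setminus(S\cup o)$ is nonempty, $|A|\le n'-1$, and $0<c(A)\le D$. By monotonicity and submodularity,

$$\sum_{v\in A}f(v\mid X)\ge1-f(X\cup o)\ge\max\{1-a-f(X),\ s\}.$$

Put $g_v=f(X\cup v)-\gamma-u$. Using $|A|\ge1$ and $f(X)\ge u$, we get

$$\sum_{v\in A}g_v\ge\max\{1-a-f(X),\ s\}+(f(X)-u)-k\gamma\ge h(u)-\epsilon/12.$$

Call $v\in A$ *good* if $g_v\ge(1-\epsilon)h(u)c(v)/D$. The other items contribute at most $(1-\epsilon)h(u)$ to the sum. Since $h(u)\ge1/3$,

$$\sum_{v\text{ good}}g_v\ge\epsilon\,h(u)-\epsilon/12\ge\epsilon/4. \tag{5}$$

If a good item $v$ succeeds, the offspring has stored value at least $u+g_v$. As $h$ is non-increasing, its cost is at most

$$C(u)+c(v)\le C(u)+\frac{D\,g_v}{(1-\epsilon)h(u)}\le C(u+g_v).$$

The next population contains a solution weakly dominating it, so $J$ becomes at least $u+g_v$. Thus $\Phi$ drops by at least $g_v$. This also holds if $\tau$ is reached, because $g_v\le1-u\le\Phi$.

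By Case 1 and Eq. (5), the expected drop of $\Phi$ in every iteration before $\tau$ is at least

$$\frac q{en|P|}\cdot\frac\epsilon4=\frac1{\Gamma|P|}.$$

The total drop is at most $1$. Summing over the iterations from $t$ to $\tau-1$ proves the lemma. $\square$

**Proof of Theorem 3.1.** Scale the values so that $\mathrm{OPT}=1$, which leaves $\phi R$ unchanged. We first choose $S$ and $s$ satisfying Eq. (2), recovering the constants of Feldman et al. (2023).

For POMC, take $S=\emptyset$ and $s=1/2$. Then $I\le(1-s)/s=1$.

For EPOL, let $S$ be a most valuable item of $X^*$, so that $a\le b$. Take $s=1/(4-\ln4)$, for which $1-s>0.6174$.

For EPOL with pairs, take $s=1/e$. Add to the previous seed the item of $X^*$ with the largest marginal gain, if one remains. By submodularity, $a$ is at most the gain of each seed item, so $a\le b/2$.

In the last two settings, if $1-a-b<s$, then $b>(1-s)/2$ and

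$$I=\frac{1-s-b}s<\frac{1-s}{2s}\le1.$$

Otherwise, $I=\ln\frac{1-a-b}s+\frac as$. For EPOL, the inequality $\ln x\le\ln2-1+x/2$ gives

$$I\le\ln2-1+\frac{1+a-b}{2s}\le\ln2-1+\frac1{2s}=1.$$

For pairs, $I=1+\ln(1-a-b)+ea\le1-3a+ea\le1$.

We now convert generations into iterations for the run from $S$. We have

$$G(\tau)^2\le2\sum_{t<\tau}\frac{G(\tau)-G(t)}{|P_t|}.$$

Applying Lemma 3.3 at each time $t$ gives $\mathbb E[G(\tau)^2]\le2\Gamma\,\mathbb E[G(\tau)]\le2\Gamma^2$.

If $\tau\ge T$, then $G(\tau)\ge G(T)\ge T/L_T$, because each of $P_0,\dots,P_{T-1}$ consists of incomparable solutions among the first $T$ generated. Hence either $L_T\ge10\sqrt{\phi RT}$ or $100\,\phi R\,G(\tau)^2\ge T$. A density on $[0,w]$ bounded by $\phi$ forces $\phi R\ge\phi w\ge1$. By Lemma 3.2,

$$\mathbb E[\tau]=\sum_{T\ge1}\Pr[\tau\ge T]\le\sum_{T\ge1}2^{-10\sqrt T}+100\,\phi R\,\mathbb E[G(\tau)^2]\le1+200\,\phi R\,\Gamma^2.\qquad\square$$

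For uniform noise, $\phi=1/w$ and $q=\min\{1,\gamma/w\}$, which gives the following bound.

**Corollary 3.4.** *Under uniform noise of any width $w>0$, the ratios of Theorem 3.1 are achieved with*

$$O\!\left(\frac{n^2}{\epsilon^2}\Big(1+\frac{\mathrm{OPT}}w\Big)\max\Big\{1,\frac w\gamma\Big\}^2\right)$$

*expected iterations per run. For $w=\epsilon\,\mathrm{OPT}/(12K_B)$, this is $O(n^2K_B/\epsilon^3)$.*

Thus the noise needs no fine tuning. Any width within a polynomial factor of $\mathrm{OPT}$ gives polynomial time, even one larger than $\mathrm{OPT}$ itself.

For $w\le\gamma$, the bound also holds if each set receives its error once and keeps it. Repeated evaluations then duplicate earlier points and can be ignored in Lemma 3.2, while Lemma 3.3 applies with $q=1$.

Lemma 3.3 does not require smoothness. Since $G(\tau)\ge\tau/P_{max}$, it also removes $B/\delta$ from the bounds of Liu & Qian (2025), at a loss of $\epsilon$ in the ratio.

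**Corollary 3.5.** *Suppose that all errors are at most $\gamma$, as with exact values, and that the population size never exceeds a fixed number $P_{max}$. Then the ratios of Theorem 3.1 are achieved with at most $4enP_{max}/\epsilon$ expected iterations per run.*

This corollary is the relevant one for discrete estimates, such as averages of finitely many cascade sizes, where the number of possible values bounds $P_{max}$. In particular, a user free to round $f$ down to multiples of $\gamma$ obtains $O(nk/\epsilon^2)$. Theorem 3.1 shows that under continuous noise, polynomial time requires no such intervention.

## 4. Lower Bounds on the Running Time

In this section, we show that the noise cannot be removed from Theorem 3.1, and that the dependence on $n$ and $w$ is tight for small uniform noise. Linear objectives suffice for both results.

### 4.1. Exponential Time without Noise

A large Pareto front is known to slow multi-objective EAs on a constructed benchmark (Horoba & Neumann, 2008). The same effect destroys every constant guarantee for Eq. (1), even when $B/\delta\le n+1$.

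**Theorem 4.1.** *Let $V=\{v_1,\dots,v_n\}$, $f(X)=c(X)=\sum_{v_i\in X}(1+2^{-i})$ and $B=c(V)$, with exact evaluation. For any $\rho\in(0,1]$, with probability at least $1-4n2^{-\rho n/2}$, no run of EPOL has a $\rho$-approximation among its first $\lfloor2^{\rho n/30}\rfloor$ solutions. The same holds for POMC.*

We use the edge-isoperimetric inequality (Harper, 1964): any $N$ vertices of a hypercube span at most $(N\log_2N)/2$ edges.

*Proof.* All subsets are feasible and have distinct costs. As $f=c$, they are pairwise incomparable, so $P$ consists of all sets generated so far. Fix a run with seed $S$, where $|S|\le1$, and let $n'=n-|S|$. When the population first has size $N$, put

$$W_N=\sum_{X\in P}2^{|X\setminus S|}.$$

Suppose that $N\le2^{n'/2}$. A uniform parent has, on average, at least $n'-\log_2N\ge n'/2$ hypercube neighbors outside $P$. Thus an iteration creates a new set with probability at least $1/(2e)$.

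Mutation multiplies $2^{|X\setminus S|}$ by at most $(1+1/n')^{n'}\le e$ in expectation. Conditional on being new, the offspring therefore has expected weight at most $2e^2W_N/N$. Since $2e^2<15$,

$$\mathbb E[W_{N+1}]\le(1+15/N)\,\mathbb E[W_N]\le(1+1/N)^{15}\,\mathbb E[W_N].$$

With $W_1=1$, this gives $\mathbb E[W_N]\le N^{15}$.

Take $N=\lfloor2^{\rho n/30}\rfloor$. Since $\mathrm{OPT}>n$ and $f(X)<|X\setminus S|+2$, a $\rho$-approximation among the first $N$ solutions forces $W_N\ge2^{\rho n-2}$. By Markov's inequality, this has probability at most $4\cdot2^{-\rho n/2}$. A union bound over at most $n$ runs completes the proof. $\square$

### 4.2. A Matching Bound under Noise

**Theorem 4.2.** *For every integer $\alpha\ge1$, there is $\beta>0$ such that each statement below holds for infinitely many $n$. The noise is uniform, with any width satisfying $n^{-\alpha}\le w/\mathrm{OPT}\le1/20$.*

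1. *On some linear instance with $k=1$, with probability at least $3/4$, POMC does not exceed the ratio $0.1$ within $\beta n^2\,\mathrm{OPT}/w$ iterations.*
2. *On some linear instance with $k=2$, with probability at least $1/2$, EPOL does not exceed the ratio $0.55$ within $\beta n^2\,\mathrm{OPT}/w$ iterations per run.*

The instance has one valuable item, which takes $\Omega(n)$ generations to find. The other items make the population grow as fast as Lemma 3.2 allows. We follow this growth through a sequence of cost intervals, each holding twice as many solutions as the previous one.

*Proof.* Let $d=\alpha+2$, $n=dm+1$ and $\mu=m^{-1/2}$, where $m$ is large. Hidden constants depend only on $\alpha$. Set $B=1$. There is an item $z$ with cost $1$ and value $10$. The other items form $d$ groups. For $g\in\{1,\dots,d\}$ and $i\in\{0,\dots,m-1\}$, item $i$ of group $g$ has cost and value both equal to $\mu+im^{-g}$.

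The optimum is $\{z\}$, and every other feasible set has value at most $1$. It suffices to treat $n^{-\alpha}\le w\le1$. A *tuple* consists of one item from each group. The tuples have costs $dμ+y$, where $y$ runs exactly once through the multiples of $m^{-d}$ in $[0,1)$.

**Probability of finding $z$.** A parent $X\not\ni z$ mutates to $\{z\}$ with probability at most $n^{-|X|-1}$. The sum of these bounds over all such sets is at most $(1+1/n)^n/n\le e/n$. No set occurs twice in $P$, so

$$\Pr[\{z\}\text{ is generated within }T\text{ iterations}]\le\frac en\,\mathbb E[G(T)]. \tag{6}$$

**Intervals and blocks.** Fix a small constant $\theta\in(0,1)$. Let $T=\lfloor\theta^2n^2/w\rfloor$, and choose the integer $r=O(\log n)$ with $\theta n/w\le2^r<2\theta n/w$.

Let $I_0=\{0\}$. For $j=1,\dots,r$, let $I_j$ be the half-open interval of length

$$\Delta_j=\frac1{4(r-j+1)^2}$$

that begins at distance $d\mu$ after the end of $I_{j-1}$. Since $\sum_j\Delta_j<1/2$ and $rd\mu=o(1)$, all these intervals lie in $[0,1)$. Divide $I_j$ into $2^{j+1}$ half-open blocks of length $2\eta_j$, where $\eta_j=\Delta_j2^{-j-2}$. As $2^r\le2n^{\alpha+1}$ and $m^d=\Theta(n^{\alpha+2})$, we have $\eta_jm^d\ge2$ for large $m$.

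A block of $I_j$ becomes *occupied* when a solution $X$ with cost in its upper half is evaluated with error at most $\eta_j$. At every later time, $P$ contains some $Y$ weakly dominating $X$. Both sets cost less than $1$, so their true values equal their costs. Hence

$$c(X)-\eta_j\le F(X)\le F(Y)\le c(Y)\le c(X).$$

An occupied block therefore always contains the cost of a member of $P$.

**Length of a stage.** The run is in *stage $j$* if $j\in\{1,\dots,r\}$ is the least index for which $I_j$ has fewer than $2^j$ occupied blocks. During this stage, at least $2^{j-1}$ members of $P$ have costs in $I_{j-1}$. For $j=1$, the empty set is such a member.

Fix one of these members $X$. The interval $I_j$ lies inside $[c(X)+d\mu,\ c(X)+d\mu+1)$ and has at least $2^j$ unoccupied blocks. So there are at least

$$2^j\eta_jm^d/2=\Delta_jm^d/8$$

tuples $Q$ for which $c(X)+c(Q)$ lies in the upper half of an unoccupied block. Since $|X|\le1/\mu$, at most $m^{d-1/2}$ tuples intersect $X$. For large $m$, this is at most $\Delta_jm^d/16$.

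Mutation adds any given remaining tuple, and changes nothing else, with probability at least $n^{-d}/e$. The error is at most $\eta_j$ with probability at least $1/(1+w/\eta_j)$. Let $\kappa=(2d)^{-d}/(16e)$. Using $m/n\ge1/(2d)$, an iteration in stage $j$ occupies a new block of $I_j$ with probability at least

$$\frac{2^{j-1}}{|P|}\cdot\frac{\kappa\Delta_j}{1+w/\eta_j}.$$

This happens at most $2^j$ times during the stage. The expected number of generations in stage $j$ is therefore at most

$$\frac{2(1+w/\eta_j)}{\kappa\Delta_j}=O\big((r-j+1)^2+w2^j(r-j+1)^4\big).$$

**Combining the stages.** The sum over $j$ is $O(r^3+w2^r)$, because $\sum_{i\ge1}i^42^{-i}$ converges. After the last stage, $|P|\ge2^r$ at all times. Thus

$$\mathbb E[G(T)]\le O(r^3+w2^r)+T/2^r=O(\log^3n+\theta n).$$

For small enough $\theta$ and large $n$, the probability in Eq. (6) is at most $1/4$. This proves the first statement.

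For the second, add another item $z'$ with cost $1$ and value $10$, and set $B=2$. The optimum $\{z,z'\}$ has value $20$, and every other feasible set has value at most $11$. Only the runs from $z$ and $z'$ can generate the optimum. Up to a shift of values and costs, each is a copy of the run analyzed above. A union bound over these two runs completes the proof. $\square$

## 5. Conclusion

POMC and EPOL can need exponential time with exact objective values, yet a little continuous noise makes them polynomial on every instance, at a loss of $\epsilon$ in their known guarantees. The reason is that noise prevents many nearly equal solutions from remaining incomparable. For small uniform noise, we have determined the worst-case running time up to constant factors. We have not shown that Corollary 3.4 is tight when $w$ is much larger than $\gamma$. It also remains open whether randomly perturbing the $n$ item costs, while keeping the values exact, gives polynomial time.
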